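# Learning-Augmented $k$-Median of Lines in Nearly Linear Time, and the Price of Instability

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-median of lines problem asks for $k$ points minimizing the total distance to $n$ lines in $\mathbb R^d$. Given predicted labels with error rate $\alpha<1/2$, the previous algorithm has ratio $1+12\alpha+O(\alpha^2)$, takes time proportional to $9^d$, and needs every cluster to be stable. Under a weaker stability condition, we obtain ratio $(1+\epsilon)\big(1+\frac{4\alpha}{1-2\alpha}\big)$ in time $\tilde O(nd)$, with polylogarithmic dependence on a numerical precision. We then drop the condition: if $h$ clusters violate it, essentially the same ratio is achievable in time $\tilde O(k^hnd)$ for fixed $h$ and $\epsilon$. Lower bounds in the plane show that the loss must be linear in $\alpha$ unless P = NP, and that the exponent must be linear in $h$ under the Exponential Time Hypothesis (ETH).

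## 1 Introduction

Many observations locate an object only up to a line. Clustering them means choosing a set $C$ of $k$ points that minimizes $\Delta(L,C)=\sum_{\ell\in L}\min_{c\in C}\delta(\ell,c)$, where $L$ is the set of lines and $\delta$ is Euclidean distance. Two distant points can both be close to one line, so arguments for clustering points do not carry over.

The paper *Learning-Augmented Algorithm for $k$-Median of Lines Clustering*, cited below as LA-$k$ML, studies this problem with predicted labels. We improve its ratio and running time, and determine what happens when its stability assumption fails.

**The learning-augmented setting.** The input includes a partition $L_1,\dots,L_k$ of $L$ into nonempty sets. For some optimal clustering $L_1^*,\dots,L_k^*$, it satisfies $|L_i\cap L_i^*|\ge(1-\alpha)\max(|L_i|,|L_i^*|)$ for all $i$, where $\alpha<1/2$.

Table 1: Results with predicted labels, for $\rho=1+\frac{4\alpha}{1-2\alpha}$. Rows marked † charge $O(m\log m)$ for an exact 1-median of $m$ lines, as LA-$k$ML does.

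| Assumption | Approximation | Time | Reference |
|---|---|---|---|
| $\alpha$-stability | $1+\frac{12\alpha+40\alpha^2-32\alpha^3}{(1-\alpha)(1-2\alpha)}$ | $O\big(\frac{9^d}{(1-2\alpha)^2}n\log n\ln\frac k\theta\big)$ † | LA-$k$ML |
| $\alpha$-stability | $\rho$ | $O(n\log n)$ † | Theorem 1 |
| All clusters stable | $(1+\epsilon)\rho$ | $\tilde O(nd)$ | Theorem 1 |
| $h$ unstable clusters | $(1+2\epsilon)\rho$ | $\tilde O(k^hnd)$ for fixed $h,\epsilon$ | Theorem 2 |
| $h$ unstable clusters | $2^{\mathrm{poly}(n)}$ | not $f(h)n^{o(h)}$, under ETH | Theorem 3(a) |
| All clusters stable | $1+c_0\alpha$ | NP-hard | Theorem 3(b) |

### 1.1 Motivation for our work

**Missing data.** A record with one unknown attribute is a line in $\mathbb R^d$. Records often have hundreds of attributes, which makes a factor $9^d$ prohibitive.

**Computer vision.** Rays from nearby cameras to a distant object are almost parallel. The object's depth may then depend on a few rays from other viewpoints, and the predictor may mislabel exactly those rays. Such a cluster is unstable.

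### 1.2 Our contributions

- We compute a high-accuracy 1-median of lines in nearly linear time in every dimension. One call per stable cluster suffices.
- For an arbitrary cluster, we find an *anchor line* that contains a good center, and we show how to search several anchor lines jointly.
- We prove that neither the loss $\Theta(\alpha)$ nor the exponent $\Theta(h)$ can be avoided.

Our stability condition (Definition 2) has a strength $\sigma\in(\frac{\alpha}{1-\alpha},1]$, an accuracy $\epsilon$ and a numerical precision $\xi$. The assumption of LA-$k$ML corresponds to $\sigma=1$. Put
$$\rho=1+\frac{4\alpha}{\sigma(1-\alpha)-\alpha}.$$
The failure probability is $\theta\le1/2$, and $\tilde O$ hides powers of $\log\frac n{\xi\theta}$.

**Theorem 1.** *If every cluster is stable, a $(1+\epsilon)\rho$-approximation can be computed with probability $1-\theta$ in time*
$$O\Big(n\big(d+\log\tfrac n\xi\big)\log\tfrac1\xi\,\log\tfrac{k\log(2/\xi)}\theta\Big)=\tilde O(nd).$$
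*Under the $\alpha$-stability assumption of LA-$k$ML, one exact 1-median computation per cluster deterministically gives ratio $1+\frac{4\alpha}{1-2\alpha}$.*

**Theorem 2.** *Given $1\le h\le k$ such that at most $h$ clusters are unstable, a $(1+2\epsilon)\rho$-approximation can be computed with probability $1-\theta$ in time $(h/\epsilon)^{O(h^2)}(k\log^3n)^h\cdot\tilde O(nd)$. The algorithm is not told which clusters are unstable.*

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following hold in the plane, for every fixed $\alpha\in(0,1/2)$ and $\sigma=1$.*

*(a) For every constant $c$, approximation within $2^{n^c}$ is NP-hard, even for pairwise non-parallel lines. Under ETH, it is impossible in time $f(h)n^{o(h)}$ for any computable $f$, where $h$ bounds the number of unstable clusters.*

*(b) Approximation within $1+c_0\alpha$ is NP-hard even when every cluster is stable.*

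The theorems of LA-$k$ML are stated without the stability assumption, which enters through its Lemma 9. Theorem 3(a) shows that it cannot be omitted unless NP ⊆ BPP.

### 1.3 Related work

**Line-based clustering.** Gao et al. (2010) treated the $k$-center objective. Perets (2011), Marom & Feldman (2019) and Lotan et al. (2022) gave approximation schemes and coresets for sums of distances or squared distances. Their cost is exponential in $k$, whereas ours is exponential only in $h$. Without predictions, deciding whether the optimum is zero is NP-hard (Megiddo & Tamir, 1982).

**Learning-augmented algorithms for clustering.** The label model is due to Ergun et al. (2022). For $k$-median of points, Nguyen et al. (2023) obtained ratio $1+O(\alpha)$. Huang et al. (2025) reached $1+\frac{(6+\epsilon)\alpha-4\alpha^2}{(1-\alpha)(1-2\alpha)}$, and Cheng et al. (2026) matched this without exponential dependence on $d$. Fan & Shin (2025) use the median of each predicted cluster in general metrics. Our Lemma 5 follows that idea and the classical robustness argument for medians (see Minsker, 2015).

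**Computing medians.** Cohen et al. (2016) compute the median of points in nearly linear time. From them we take the plan of following a smoothed optimum in long steps, using that it moves essentially within a low-dimensional set. We find that set by sampling, in the spirit of Bădoiu et al. (2002). The inequality in (3) is the majorization behind Weiszfeld's iteration. Sampling an input and guessing its center, as in Lemma 9, is the method of Kumar et al. (2010).

## 2 Preliminaries

We count arithmetic operations and square roots on reals. Lines may be parallel or repeated. A line $\ell$ has unit direction $v_\ell$ and nearest-point map $\pi_\ell$. Write $r_\ell(x)=x-\pi_\ell(x)$, so that $\delta(\ell,x)=\|r_\ell(x)\|$ is convex and 1-Lipschitz. The vector $r_\ell(x)-r_\ell(y)$ is the component of $x-y$ orthogonal to $v_\ell$.

Let $w(\ell,A)$ be the sine of the angle between two lines. It equals the operator norm of $v_\ell v_\ell^\top-v_Av_A^\top$, so it obeys the triangle inequality. If $A(t)$ is a unit-speed parametrization, then
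$$\delta(\ell,A(t))=\sqrt{a^2+w(\ell,A)^2(t-p)^2}\tag{1}$$
for numbers $a$ and $p=p(\ell,A)$ computable in $O(d)$ time. This function of $t$ is $w(\ell,A)$-Lipschitz.

**Definition 1** ($k$-median of lines). *Given $L$ and $k$, find $k$ points $C$ minimizing $\Delta(L,C)$. A $(1+\xi)$-median of $S\subseteq L$ is a point $c$ with $\Delta(S,c)\le(1+\xi)\min_x\Delta(S,x)$.*

Let $c_i^*$ be the optimal center of $L_i^*$. Put $\tau_i=\Delta(L_i^*,c_i^*)$, $\tau=\sum_i\tau_i$, $Q_i=L_i\cap L_i^*$ and $\beta=\frac\alpha{1-\alpha}$. Then $\rho=1+\frac{4\beta}{\sigma-\beta}$ and
$$|L_i\setminus Q_i|\le\beta|Q_i|,\qquad |L_i^*\setminus Q_i|\le\beta|Q_i|.\tag{2}$$
The predicted partition has cost $\tilde\tau=\sum_i\min_x\Delta(L_i,x)\ge\tau$.

With exact medians we take $\xi=\epsilon=0$. Otherwise we assume $\tau>0$, and the algorithm is given $\epsilon\in(0,\frac12]$ and a precision $0<\xi\le\epsilon\tau/\tilde\tau$. For $b$-bit integer input, this inequality needs only $\log\frac1\xi=O(b+\log\frac{nd}\epsilon)$. Indeed, some two or three lines of one optimal cluster have no common point, and their least-squares residual is a positive rational with $O(b+\log d)$ bits.

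**Definition 2** (stable cluster). *Cluster $i$ is stable if every $(1+\xi)$-median $c$ of $L_i$ satisfies*
$$\sigma|Q_i|\,\|c-c_i^*\|\le\Delta(Q_i,c)+\Delta(Q_i,c_i^*)+\epsilon\tau/k.$$

In comparison, $\alpha$-stability in LA-$k$ML requires $\|c-c_i^*\|\le\delta(\ell,c)+\delta(\ell,c_i^*)$ for the exact medians $c$ of every $S\subseteq L_i$ with $|S|\ge(1-\alpha)|L_i|$, and for each $\ell\in S\cap L_i^*$. We use only $S=L_i$, and only the average over $\ell$.

**Lemma 4.** *(a) Under $\alpha$-stability, all clusters are stable with $\sigma=1$. This holds for $\xi=\epsilon=0$, and for any $\epsilon>0$ once $\xi$ is small enough.*

*(b) If $\sum_{\ell\in Q_i}w(\ell,A)\ge\sigma|Q_i|$ for every line $A$, then cluster $i$ is stable for every $\xi$.*

*Proof.* (a) Summing over $Q_i$ with $S=L_i$ gives the exact case. The lines of $L_i$ are not all parallel, since otherwise sliding a median along them would violate $\alpha$-stability. So the sets of $(1+\xi)$-medians are compact and decrease to the set of exact medians. The claim follows by continuity.

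(b) For the line $A$ through $c$ and $c_i^*$, we have $w(\ell,A)\|c-c_i^*\|=\|r_\ell(c)-r_\ell(c_i^*)\|\le\delta(\ell,c)+\delta(\ell,c_i^*)$. Sum over $Q_i$. ∎

The threshold for $\xi$ in (a) depends on the instance, and we do not bound it. LA-$k$ML has no such parameter because it assumes exact medians. For $d\ge3$ these are not expressible by radicals, by the result of Bajaj (1988) applied to parallel lines. The rows marked † in Table 1 compare the two algorithms in the same model.

## 3 The learning-augmented algorithm for the $k$-median of lines problem

### 3.1 Overview of our algorithm

We first compute a median of every predicted cluster, which is already a good center if the cluster is stable. We then guess the unstable clusters. Their labels confine each center to a line, but cannot locate it along that line. We therefore choose these positions jointly, using all of $L$.

**Algorithm 1** Median-and-Slide

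1. Compute a $(1+\xi)$-median $c_i$ of each $L_i$ (Theorem 6). If $h=0$, return these points.
2. Set $\hat\tau=\sum_i\Delta(L_i,c_i)$.
3. For each $H\subseteq[k]$ of size $h$ and each $V=2^{-j}\hat\tau$ with $0\le j\le\log_2\frac1\xi$, repeat $(h/\epsilon)^{O(h)}\log\frac2\theta$ times:
   - Draw a line $A_i$ for each $i\in H$ (Lemma 8, with $\eta=\frac{\epsilon}{100h}$).
   - Keep $c_i$ for $i\notin H$, and choose one point on each $A_i$ (Lemma 9, with $\Gamma=2\rho V$ and accuracy $\epsilon/8$).
4. Return the cheapest solution found.

### 3.2 Stable clusters

**Lemma 5.** *If $I$ is a set of stable clusters and $c_i$ is a $(1+\xi)$-median of $L_i$, then $\sum_{i\in I}\Delta(L_i^*,c_i)\le\rho\sum_{i\in I}\tau_i+\epsilon\rho\tau$.*

*Proof.* Put $D=|Q_i|\,\|c_i-c_i^*\|$ and $e_i=\xi\min_x\Delta(L_i,x)$. Since $\Delta(L_i,c_i)\le\Delta(L_i,c_i^*)+e_i$, the Lipschitz property and (2) give
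$$\Delta(Q_i,c_i)\le\Delta(Q_i,c_i^*)+\beta D+e_i.$$
Stability then yields $(\sigma-\beta)D\le2\tau_i+e_i+\epsilon\tau/k$. Adding the lines of $L_i^*\setminus Q_i$, we get
$$\Delta(L_i^*,c_i)\le\tau_i+2\beta D+e_i\le\rho\tau_i+\frac{\rho+1}2e_i+\frac{\rho-1}2\cdot\frac{\epsilon\tau}k.$$
Sum over $I$, using $\sum_ie_i\le\xi\tilde\tau\le\epsilon\tau$. ∎

### 3.3 Medians in high-dimensional Euclidean space

**Theorem 6.** *For $\xi\le\frac12$, a $(1+\xi)$-median of any $m$ lines in $\mathbb R^d$ can be computed with probability $1-\theta$ in time $O\big(m(d+\log\frac m\xi)\log\frac1\xi\log\frac{\log(2/\xi)}\theta\big)$.*

We smooth the objective by an extra coordinate. For $X=(x,\mu)$ with $\mu>0$, define
$$g_\ell(X)=\|(r_\ell(x),\mu)\|,\quad u_\ell(X)=\nabla g_\ell(X)=\frac{(r_\ell(x),\mu)}{g_\ell(X)},\quad F=\sum_\ell g_\ell,\quad W=\sum_\ell\frac1{g_\ell}.$$
For $Y=(y,\nu)$ with $\nu>0$, let $B(X,Y)=F(X)-F(Y)-\langle\nabla F(Y),X-Y\rangle$. Then
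$$B(X,Y)=\tfrac12\sum_\ell g_\ell(X)\|u_\ell(X)-u_\ell(Y)\|^2\le\tfrac12W(Y)\|X-Y\|^2.\tag{3}$$
The equality holds because $g_\ell(Y)+\langle u_\ell(Y),X-Y\rangle=g_\ell(X)\langle u_\ell(X),u_\ell(Y)\rangle$. For the inequality, combine $2g_\ell(X)g_\ell(Y)\le g_\ell(X)^2+g_\ell(Y)^2$ with
$$g_\ell(X)^2\le g_\ell(Y)^2+2g_\ell(Y)\langle u_\ell(Y),X-Y\rangle+\|X-Y\|^2.$$
Taking last coordinates of the $u_\ell$ and applying Cauchy–Schwarz also gives
$$|\mu W(X)-\nu W(Y)|\le\sum_\ell\|u_\ell(X)-u_\ell(Y)\|\le\sqrt{2B(X,Y)W(X)}.\tag{4}$$

Let $\gamma=1/20$. Call $X$ *centered* if $F(X)\le\min_yF(y,\mu)+\gamma^2\mu^2W(X)$. A *step* from $X$ does the following.

1. Set $\nu=(1-\gamma)\mu$, and sample 32 lines independently with probabilities $1/(g_\ell(X)W(X))$.
2. Let $U$ be the span of $\nabla_xF(X)$ and the vectors $r_\ell(x),v_\ell$ of the sampled lines.
3. Find $x^+$ minimizing $F(\cdot,\nu)$ over $x+U$, up to additive error $\gamma^2\nu^2W(X)/4$.

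**Lemma 7.** *Let $X$ be centered, and let $Y=(y,\nu)$ minimize $F(\cdot,\nu)$. With probability at least $1/2$,*
$$F(x^+,\nu)\le F(Y)+\tfrac12\gamma^2\nu^2W(Y).\tag{5}$$
*Every point $(x^+,\nu)$ satisfying (5) is centered.*

*Proof.* Write $W=W(X)$ and $W'=W(Y)$, and define $s\ge0$ by $2B(X,Y)=s^2\mu^2W$. By (4),
$$\frac{1-s}{1-\gamma}\le\frac{W'}W\le\frac{1+s}{1-\gamma}.$$
Since $\nabla_xF(Y)=0$, centeredness and (3) give
$$B(X,Y)=F(X)-F(y,\mu)+B((y,\mu),Y)\le\gamma^2\mu^2(W+W'/2).$$
Hence $s^2\le\gamma^2\big(2+\frac{1+s}{1-\gamma}\big)$. This forces $s\le2\gamma$, and so $W'\ge0.9W$.

For a sampled line, put $\lambda_\ell=g_\ell(X)/g_\ell(Y)$ and
$$\zeta_\ell=g_\ell(X)\big(u_\ell(Y)-u_\ell(X)\big)=\big(\lambda_\ell r_\ell(y)-r_\ell(x),\ \lambda_\ell\nu-\mu\big).$$
Then $\mathbb E\zeta=(\nabla F(Y)-\nabla F(X))/W$, and $\mathbb E\|\zeta\|^2=s^2\mu^2\le4\gamma^2\mu^2$ by (3). Let $\bar\zeta$ and $\bar\lambda$ be the sample means. By Chebyshev's inequality, $\|\bar\zeta-\mathbb E\zeta\|\le\gamma\mu/2$ with probability at least $1/2$. Assume this event. Then $\|\bar\zeta\|\le\frac52\gamma\mu=\mu/8$, and the last coordinate gives $\bar\lambda\nu\ge7\mu/8$.

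Each sampled line has $r_\ell(x)\in U$ and $r_\ell(y)\in(y-x)+U$. The first $d$ coordinates of $\mathbb E\zeta$ also form a vector in $U$. So the first $d$ coordinates of $\bar\zeta-\mathbb E\zeta$ form a vector in $\bar\lambda(y-x)+U$, and
$$\operatorname{dist}(y,x+U)\le\frac{\gamma\mu}{2\bar\lambda}\le\frac47\gamma\nu.$$
By (3), $F(x^+,\nu)-F(Y)\le(\frac8{49}+\frac1{3.6})\gamma^2\nu^2W'$, which proves (5).

Finally, suppose $X^+=(x^+,\nu)$ satisfies (5). Since $B(X^+,Y)=F(X^+)-F(Y)$, (4) gives $|W(X^+)-W'|\le\gamma\sqrt{W(X^+)W'}$. Hence $W(X^+)\ge(1-\gamma)W'$, and $X^+$ is centered. ∎

Each step reduces $\mu$ by a constant factor and solves a convex problem in at most 65 variables. Appendix A.1 supplies the starting point and the operation count, completing the proof of Theorem 6.

**Proof of Theorem 1.** Apply Theorem 6 to each $L_i$ with failure probability $\theta/k$, and then Lemma 5 with $I=[k]$. For exact medians, use Lemmas 4(a) and 5 with $\xi=\epsilon=0$. ∎

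### 3.4 Extension to unstable clusters

The next two lemmas assume no stability. The first produces the anchor line.

**Lemma 8.** *Given $L_i$, $V\ge\tau$ and $\eta\in(0,\frac14]$, one can draw a line in time $O(|L_i|d/\eta^2)$ that, with probability $\Omega(\eta^5)$, contains a point $c$ with $\Delta(L_i^*,c)\le(1+4\beta)\tau_i+23\eta V$ (see Appendix A.2 for the proof).*

**Lemma 9.** *Let $A_1,\dots,A_h$ be lines, and let $C_0$ be a possibly empty set of points whose distances $\delta(\ell,C_0)$ are known. Put $\Phi(t)=\Delta(L,C_0\cup\{A_1(t_1),\dots,A_h(t_h)\})$. Given $\Gamma\ge\min\Phi$, one can find $t$ with $\Phi(t)\le\min\Phi+\epsilon\Gamma$, with probability at least $1/2$, in time $O(ndh)+(h/\epsilon)^{O(h^2)}n\log^{3h}n$ (see Appendix A.3 for the proof).*

**Proof of Theorem 2.** Run step 1 with total failure probability $\theta/2$. If it succeeds, then $\tau\le\hat\tau\le2\tilde\tau\le\tau/\xi$. So some iteration has $V\in[\tau,2\tau]$ and a set $H$ containing all unstable clusters.

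In each repetition of this iteration, all $h$ calls to Lemma 8 succeed with probability $(\epsilon/h)^{O(h)}$. Since $1+4\beta\le\rho$, Lemmas 5 and 8 then give
$$\min\Phi\le(1+\epsilon)\rho\tau+23h\eta V\le(1+\tfrac32\epsilon)\rho\tau\le\Gamma.$$
With probability at least $1/2$, Lemma 9 adds at most $\epsilon\Gamma/8\le\epsilon\rho\tau/2$. The repetitions reduce the failure probability to $\theta/2$.

For the time bound, store the $h+1$ nearest points among $c_1,\dots,c_k$ for each line, at total cost $O(nk(d+h))$. Each $\delta(\ell,C_0)$ then takes $O(h)$ time. Multiplying the costs in Lemmas 8 and 9 by the number of trials gives the stated bound. ∎

## 4 Hardness results

We prove Theorem 3(a) here and Theorem 3(b) in Appendix A.4. Both reductions are deterministic, so they also exclude randomized algorithms under the randomized versions of the hypotheses.

Let $G$ be a graph on $[N]$ whose vertices are partitioned into $s$ cliques. Deciding whether $G$ has an independent set of size $s$ is NP-hard. Under ETH it is impossible in time $f(s)N^{o(s)}$ (Cygan et al., 2015, Chapter 14).

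**Construction.** Put $k=N$ and $o_v=(v,y_v)$. The *demand lines* are the line $o_uo_v$ for each edge $uv$, together with $s$ *extra lines* $y=a_jx+b_j$.

As linear forms in the unknowns $y_v,a_j,b_j$, the slopes of the demand lines are distinct. For each $v$, so are $y_v$ and the heights at $x=v$ of all demand lines other than the edges at $v$. Fixing the unknowns one at a time, we choose polynomially bounded integers that keep these values distinct. Distinct heights then differ by at least $1/N^2$. Let $K\ge1$ bound all these slopes and heights in absolute value.

Let $M=\lceil N^2/\alpha\rceil$, let $R=2^{n^c}$ be the target ratio, and set
$$\kappa=\frac1{100KN^3M},\qquad\eta=\frac{\kappa}{4RKN^2M^2}.$$
For each $v$, add a *bundle* of $M$ lines $x-v=\eta(vM+j)(y-y_v)$, $j\in[M]$. The number of lines does not depend on $R$, and no two lines are parallel. Label bundle $v$ by $v$, each edge by one of its endpoints, and the extra lines by 1.

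**An independent set gives $\tau\le\kappa/R$.** If $v_1,\dots,v_s$ are independent, put center $v_j$ where the $j$-th extra line meets $x=v_j$. Put every other center $v$ at $o_v$. All demand lines have cost zero, and the bundles cost at most $sM\cdot2NM\eta\cdot2K\le\kappa/R$.

**A cheap solution gives an independent set.** Suppose every line is within $\kappa$ of its assigned center. Since $M>k$, two lines of bundle $v$ share a center $c_v=(x,y)$. Both of their equations hold at $c_v$ up to $2\kappa$, so
$$\eta|y-y_v|\le4\kappa,\qquad|x-v|\le10NM\kappa.$$
Thus $c_1,\dots,c_N$ are distinct and are all the centers. At height $y$, each line of another bundle $u$ has abscissa within $9NM\kappa$ of $u$. So each bundle is assigned entirely to its own center.

A demand line assigned to $c_v$ crosses $x=v$ within $12KNM\kappa<1/(2N^2)$ of height $y$. Hence $c_v$ serves either only edges at $v$, or a single demand line that is not an edge at $v$. Let $X$ be the set of vertices of the second kind, and let $e(X)$ count the edges inside $X$. Each extra line and each edge inside $X$ needs its own center from $X$, so
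$$|X|-e(X)\ge s.\tag{6}$$
Deleting one endpoint of each edge inside $X$ leaves an independent set of size at least $s$.

**The promises hold on yes-instances.** The preceding analysis applies to an optimal solution. Each of $L_v$ and $L_v^*$ consists of bundle $v$ and at most $N^2\le\alpha M$ other lines, so the error rate is at most $\alpha$.

If $X$ has $x_j$ vertices in clique $j$, then (6) gives $\sum_j\big(x_j-\binom{x_j}2\big)\ge s$. This forces every $x_j\in\{1,2\}$, so $|X|\le2s$. For $v\notin X\cup\{1\}$, all lines of $L_v\cup L_v^*$ pass through $o_v$. Then $c_v^*=o_v$ is the only $(1+\xi)$-median of $L_v$, and the cluster is stable. We may therefore take $h=2s+1$.

A center in $X$ has $|y-y_v|\ge1/(2N^2)$, so $\tau\ge\eta/(4N^2)$. Hence a valid $\xi$ with polynomially many bits can be supplied.

To decide the instance $G$, run the approximation algorithm for its allotted time and test whether every line is within $\kappa$ of an output center. Since $n=\mathrm{poly}(N)$ and $h=2s+1$, both claims follow. ∎

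## 5 Conclusions

Predicted labels give a $(1+O(\alpha))$-approximation for stable instances in nearly linear time in every dimension. With $h$ unstable clusters, an extra factor $k^{\Theta(h)}$ is sufficient up to functions of $h,\epsilon$ and logarithms, and is necessary under ETH. The best coefficient of $\alpha$, and the best replacement for the factor $(h/\epsilon)^{O(h^2)}$, remain open.

## A Missing proofs

We use two textbook bounds for minimizing a convex $G$-Lipschitz function over a ball of radius $R$ to additive error $e$. Projected subgradient descent needs $O((GR/e)^2)$ iterations. In constant dimension, the ellipsoid method needs $O(\log(2+GR/e))$ iterations.

### A.1 Proof of Theorem 6

Let $f(x)$ be the total distance from $x$ to the $m$ lines, and let $f^*=\min f$.

**Start.** With probability at least $1/2$, a uniformly random input line passes within $2f^*/m$ of a fixed median, and so contains a point of cost at most $3f^*$. On this line, replace each term (1) by $a+w|t-p|$, which loses a factor of at most $\sqrt2$. A weighted median minimizes the new sum in linear time. The best of $O(\log\frac1\theta)$ trials is therefore a point $x_0$ with $f_0=f(x_0)\le5f^*$, with probability $1-\theta/2$. If $f_0=0$, stop.

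Otherwise let $\mu_0=800f_0/m$ and $X_0=(x_0,\mu_0)$. We have $F(X_0)\le m\mu_0+f_0$ and $\min F(\cdot,\mu_0)\ge m\mu_0$. Also $W(X_0)\ge m^2/F(X_0)\ge m/(2\mu_0)$, so $\gamma^2\mu_0^2W(X_0)\ge f_0$. Thus $X_0$ is centered.

**Phases.** After $T=O(\log\frac1\xi)$ reductions of $\mu$, we have $m\mu\le\xi f_0/10$. In each phase, perform $\lceil\log_2(2T/\theta)\rceil$ independent steps and keep the result with the smallest $F$. By Lemma 7, all iterates are centered with probability $1-\theta/2$. Since $W\le m/\mu$, a centered point satisfies
$$f(x)\le F(X)\le f^*+2m\mu.$$
At the end this is at most $(1+\xi)f^*$.

**Cost of a step.** In $O(md)$ time, express each $\|r_\ell(x+z)\|^2$ as a quadratic in a basis of $U$. Values and gradients on $x+U$ then cost $O(m)$.

Give $U$ the Euclidean seminorm $\|z\|_*=\big(\sum_\ell\|r_\ell(x+z)-r_\ell(x)\|^2\big)^{1/2}$, and factor out its kernel, along which $F$ is constant. In this norm the objective is $\sqrt m$-Lipschitz, and a minimizer has $\|z\|_*\le f(x+z)+f(x)\le2F(X)$.

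Throughout, $F(X)=O(f_0)$ and $m\nu=\Omega(\xi f_0)$. The allowed error is therefore at least $\gamma^2(m\nu)^2/(4F(X))=\Omega(\xi^2F(X))$. So $O(\log\frac m\xi)$ ellipsoid iterations suffice, and a step costs $O(m(d+\log\frac m\xi))$. ∎

### A.2 Proof of Lemma 8

Write $m=|L_i|$, $q=|Q_i|\ge m/2$ and $c^*=c_i^*$. The procedure is as follows.

1. Draw $A$ and $\ell_0$ independently and uniformly from $L_i$. Put $w=w(\ell_0,A)$ and $S=\{\ell\in L_i:w(\ell,A)\le w\}$.
2. Draw $R$ uniformly from the multiples of $\eta V/m$ in $[0,3V/m]$.
3. Draw a uniform integer $j$ with $|j|\le2/\eta^2$, and set $t=p(\ell_0,A)+j\eta V/(mw)$. If $w=0$, set $t=0$.
4. Minimize $\Delta(S,\cdot)$ over the ball of radius $R$ around $A(t)$, to additive error $\eta V$. Output the line parallel to $A$ through the resulting point $y$.

Step 4 takes $O(\eta^{-2})$ subgradient iterations, which gives the time bound. We condition on three successive events.

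First, by Markov's inequality, $\delta(A,c^*)\le(1+\eta)\tau_i/q$ with probability $\Omega(\eta)$. So with probability $\Omega(\eta^2)$,
$$\delta(A,c^*)\le R\le(1+\eta)\tau_i/q+\eta V/m.$$

Second, let $Q'=\{\ell\in Q_i:\delta(\ell,c^*)\le V/(\eta m)\}$. Then $|Q_i\setminus Q'|\le\eta m\le|Q'|$. With probability at least $\eta$, the line $\ell_0$ is among the $\lceil\eta m\rceil$ lines of $Q'$ with largest $w(\cdot,A)$. In that case $|Q_i\setminus S|\le2\eta m$, and (2) gives
$$|S\triangle L_i^*|\le2\beta q+2\eta m.$$

Third, let $A(t^*)=\pi_A(c^*)$. By (1), $w|t^*-p(\ell_0,A)|\le V/(\eta m)+R\le2V/(\eta m)$. So $w|t-t^*|\le\eta V/m$ with probability $\Omega(\eta^2)$.

Now put $z=A(t^*)-A(t)$ and $c=y+z$, a point of the output line. Translating a point by $\pm z$ changes $\Delta(S,\cdot)$ by at most $\eta V$. The point $c^*-z$ lies in the ball of step 4. Hence $\Delta(S,c)\le\Delta(S,c^*)+3\eta V$. Both $c$ and $c^*$ are within $R$ of $A(t^*)$, so
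$$\Delta(L_i^*,c)\le\tau_i+3\eta V+2R(2\beta q+2\eta m)\le(1+4\beta)\tau_i+23\eta V.\qquad∎$$

### A.3 Proof of Lemma 9

We obtain error $7\epsilon\Gamma$, which suffices after rescaling $\epsilon$. Fix a minimizer $t^*$, and let $\phi_\ell(t)$ be the contribution of $\ell$ to $\Phi(t)$.

**Ordering the lines.** Put each line $\ell$ in a class $a\in[h]$ minimizing $w(\ell,A_a)$. Sort class $a$ by decreasing $w(\cdot,A_a)$. If $\ell'$ comes after $\ell$, then for every $i$,
$$w(\ell',A_i)\le w(\ell',A_a)+w(A_a,\ell)+w(\ell,A_i)\le3w(\ell,A_i).\tag{7}$$

**Good boxes.** Fix a class and a radius $r$. Let $z$ count its lines with $\phi_\ell(t^*)>r$. A box $J=J_1\times\dots\times J_h$ *covers* $\ell$ if $\delta(\ell,C_0)\le r$, or if some $i$ has $\delta(\ell,A_i(x))\le(1+\epsilon)r$ for all $x\in J_i$. It is *good* if it contains $t^*$ and leaves at most $(1+\epsilon)z$ lines of the class uncovered.

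Given an integer $Z$, start from $J=\mathbb R^h$ and repeat the following up to $h$ times, stopping if a choice is undefined.

1. Choose $\ell$ uniformly among the first $Z$ uncovered lines of the class, or among all of them if there are fewer.
2. Choose $i$ uniformly among the indices with $J_i=\mathbb R$.
3. Cut the interval $\{x:|x-p(\ell,A_i)|\le r/w(\ell,A_i)\}$ into $\lceil6/\epsilon\rceil$ equal closed pieces, and let $J_i$ be a uniformly random piece.

*Claim.* If $2z+1\le Z\le4z+2$, the process visits a good box with probability $(\epsilon/h)^{O(h)}$.

Partition the lines of the class with $\phi_\ell(t^*)\le r<\delta(\ell,C_0)$ into groups $G_i$, according to their nearest point $A_i(t_i^*)$. Put $z'=\lfloor\epsilon z/h\rfloor$. We maintain the invariant that $t^*\in J$, and that $G_i$ has at most $z'$ uncovered lines whenever $J_i\ne\mathbb R$.

Suppose the invariant holds and $J$ is not good. Then the groups contain more than $\epsilon z\ge hz'$ uncovered lines. Scan the uncovered lines in order until some group $G_i$ has appeared $z'+1$ times. At most $z+hz'+1\le Z$ lines are scanned, and $J_i=\mathbb R$ by the invariant. The process picks one of these $z'+1$ lines with probability at least $(z'+1)/Z\ge\epsilon/(6h)$, and picks $i$ with probability at least $1/h$.

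For this line $\ell$ we have $w(\ell,A_i)>0$, since otherwise it would be covered. By (1), the interval in step 3 contains $t_i^*$, and so does the chosen piece with probability $\Omega(\epsilon)$. The piece has length at most $\epsilon r/(3w(\ell,A_i))$. By (7), the new box covers $\ell$ and all later lines of $G_i$. Shrinking a box never uncovers a line, so the invariant is preserved.

After $h$ such rounds, at most $z+hz'$ lines are uncovered and the box is good. This proves the claim.

**Combining the boxes.** Use the radii $r_j=(1+\epsilon)^j\epsilon\Gamma/n$, from $j=0$ up to the first with $r_j\ge\Gamma$. For every class, every radius and every power of two $Z\le4n+2$, run the process $(h/\epsilon)^{O(h)}\log n$ times. Each run takes $O(hn)$ time. With probability at least $1/2$, a good box is visited for every class and radius.

Let $T_i$ consist of $0$ and the left endpoints of all bounded intervals $J_i$ produced. Then $|T_i|\le(h/\epsilon)^{O(h)}\log^3n$. Return the best point of $T_1\times\dots\times T_h$. This takes the stated time.

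To bound its cost, choose one good box for each class and radius. Their intersection contains $t^*$, so it is a nonempty box. Each of its sides is $\mathbb R$ or has its left endpoint in $T_i$, so it contains some $t\in\prod_iT_i$. For every $j\ge0$,
$$\#\{\ell:\phi_\ell(t)>r_{j+1}\}\le(1+\epsilon)\,\#\{\ell:\phi_\ell(t^*)>r_j\},$$
where both sides vanish from the last radius onward. Hence for $x\ge r_1$,
$$\#\{\ell:\phi_\ell(t)>x\}\le(1+\epsilon)\,\#\{\ell:\phi_\ell(t^*)>x/(1+\epsilon)^2\}.$$
Integrating over $x$ gives $\Phi(t)\le nr_1+(1+\epsilon)^3\Phi(t^*)\le\Phi(t^*)+7\epsilon\Gamma$. ∎

### A.4 Proof of Theorem 3(b)

Take a 2-CNF formula with $N$ variables and $M$ clauses, each on two distinct variables. Let $u^*$ be the least number of unsatisfied clauses. Estimating $u^*$ within $c_1M$ is NP-hard for some constant $c_1>0$ (Håstad, 2001). Let variable $v$ occur $d_v\ge1$ times. Put $s_v=\lceil d_v/\alpha\rceil$ and $S=\sum_vs_v$, so that $4M\le S\le3M/\alpha$.

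**Construction.** Let $k=N$ and $o_v=(x_v,y_v)=(K^2v,Kv^2)$, where $K$ is a sufficiently large polynomial in $S$. Gadget $v$ has label $v$ and consists of $s_v$ copies of each of the five lines
$$y=y_v\pm1,\qquad x=x_v,\qquad x+y=x_v+y_v\pm8.$$
Let $I_v$ be the segment with endpoints $o_v\pm(0,1)$, which represent the two literals of $v$. For each clause, add the line through its two literals, labeled by one of its variables.

Put $a=2+8\sqrt2$. The five lines have total distance at least $a+\operatorname{dist}(c,I_v)$ from any point $c$, with equality on $I_v$. Since $d_v\le s_v/2$, we obtain:

(∗) For gadget $v$ together with at most $d_v$ other lines, projecting $c$ onto $I_v$ lowers the cost by at least $\frac{s_v}2\operatorname{dist}(c,I_v)$.

**The optimum.** Placing centers at the true literals of a best assignment gives $\tau\le aS+2u^*\le14S$. So in an optimal solution, every line is within $14S$ of a center.

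Parallel lines of different gadgets are $\Omega(K)$ apart. As there are only $N$ centers, each is near a vertical line of some gadget $u$, a horizontal line of some gadget $v$, and a diagonal line of some gadget $w$. Then $|K^2(u-w)+K(v^2-w^2)|=O(S)$, which forces $u=v=w$. Thus exactly one center lies within $O(S)$ of each $o_v$, and it serves gadget $v$.

The points $o_v$ lie on a parabola, so a clause line is at distance $\Omega(K)$ from those of all other variables. It is therefore served by one of its own variables. Hence $L_v$ and $L_v^*$ each consist of gadget $v$ and at most $d_v$ other lines. The error rate is at most $\alpha$, and (∗) gives $c_v^*=o_v+(0,z_v)$ with $|z_v|\le1$.

Clause lines have slope $O(N/K)$. Their total cost is therefore within 1 of $\sum\min(1\mp z_u,1\mp z_v)$, summed over clauses with signs given by the literals. This function is concave, so its minimum over the cube is attained at a vertex and equals $2u^*$. Hence
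$$aS+2u^*-1\le\tau\le aS+2u^*.$$
Since $\tau\le42M/\alpha$, a $(1+c_0\alpha)$-approximation determines $u^*$ within $21c_0M+1$. This is NP-hard for $c_0=c_1/22$.

**Stability.** We have $\min\Delta(L_v,\cdot)\le14s_v$ and $\tau\ge13S$, so $\xi=\epsilon/14$ is a valid precision. By (∗), every $(1+\xi)$-median $c$ of $L_v$ is within 2 of $I_v$, and hence within 4 of $c_v^*$. Therefore
$$|Q_v|\,\|c-c_v^*\|\le22s_v\le2as_v\le\Delta(Q_v,c)+\Delta(Q_v,c_v^*),$$
and every cluster is stable with $\sigma=1$. ∎
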